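\documentclass[12pt]{amsart}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\numberwithin{equation}{section}
\numberwithin{example}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Zp}{\mathbb{Z}_+}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}

\allowdisplaybreaks

\title[The cost of interpolation]{The cost of interpolation in multiple testing and meta-analysis}
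\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Simultaneous confidence bounds for false discovery proportions are commonly extended and combined by interpolation. Interpolation can miss logical consequences of the bounds, all of which are captured by a ``perfectly coherent'' procedure. We determine how much can be missed when $K\geq2$ nested families of bounds are combined, as in a meta-analysis of $K$ studies. If the perfectly coherent bound on the number of false discoveries is $n$, then the largest possible interpolated bound is exactly $\lceil Kn/2\rceil$. In the limit of discovery sets much larger than $K$, a false discovery proportion bound $v$ can grow to $v+v\log(1/v)$, but no further. For fixed $K$, the largest limiting loss equals the distance from the lower Fr\'echet--Hoeffding bound to the set of $K$-dimensional copulas, and this distance tends to $1/e$. The perfectly coherent bound is NP-hard to compute already for $K=3$, but with $m$ hypotheses a linear program comes within $O(K^2\log m)$ discoveries of it. Finally, we consider sparse two-group models with independent features, independent or positively dependent studies under the null, and a selection rule that picks a moderate number of features. There, the perfectly coherent combination of simple study-level bounds is asymptotically optimal among all procedures that are valid under arbitrary dependence between studies, while interpolation can incur its full worst-case loss.
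\end{abstract}

\maketitle

\section{Introduction}

A true discovery guarantee (TDG) procedure gives, for every set of hypotheses, a lower bound on the number of false hypotheses in that set, such that all bounds are correct together with probability at least $1-\alpha$ \citep{Genovese2006,Goeman2011}. Equivalently, it bounds the false discovery proportion (FDP) of every set from above. In practice, bounds are first obtained for a small family of sets, most often the nested sets found by thresholding $p$-values \citep{Hemerik2019,Blanchard2020,Katsevich2020}. They are then carried over to all other sets by \emph{interpolation}. A procedure that interpolation leaves unchanged is called \emph{coherent} \citep{Goeman2021}.

\citet{Tran2026} showed that a coherent procedure need not report everything that its own bounds imply. The remaining implications are extracted by \emph{maximization}, which is the optimal bound of \citet{Blanchard2020}, and the result is called \emph{perfectly coherent}; see \citet{Perier2026} and \citet{Clerico2026} for related work. Interpolation and maximization agree for nested families \citep{Blanchard2020}, for forests \citep{Durand2020} and for totally unimodular families \citep{Tran2026}. These structures are generally lost when the bounds of several studies are pooled. For this reason \citet{Tran2026} proposed maximization for meta-analysis, and gave an example with four hypotheses in which it gains one discovery. This leaves open the questions that decide whether the distinction matters in large problems: how large the gain can be, whether it can be computed, and whether some other analysis of the same data would gain still more.

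We answer these questions for bounds that come from $K$ nested families. Our first result is that if maximization allows at most $n$ false discoveries in a set, then interpolation allows at most $\lceil Kn/2\rceil$, and this value is attained for all $K\geq2$ and all $n$ (Section~\ref{sec:cost}). For sets that are much larger than $K$ there is a second bound, which does not depend on $K$: where maximization gives the FDP bound $v$, interpolation gives asymptotically at most $v+v\log(1/v)$. This is also sharp, so interpolation may report an FDP of $20\%$ when the same input implies $5\%$. We identify the largest asymptotic loss for each $K$ as well (Section~\ref{sec:fdp}). Maximization is NP-hard for three nested families, but a linear program recovers all of the loss except for a logarithmic term when $K$ is fixed (Section~\ref{sec:lp}).

The last question is statistical, and is treated in Section~\ref{sec:meta}. We work in sparse two-group models with independent features, where the null $p$-values of a feature are independent or positively dependent across studies. For any selection rule whose expected number of selections is large compared with $K\log m$ and small compared with $m/K$, where $m$ is the number of hypotheses, maximization of study-level bounds is asymptotically optimal. The comparison is with every procedure that is valid under arbitrary dependence between studies, however it uses the raw $p$-values. In one such model, interpolation of the same bounds attains the worst case $v+v\log(1/v)$.

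Several tools in the proofs come from combinatorial optimization and from the theory of merging $p$-values. We credit them where the corresponding results are stated.

\section{Interpolation and maximization of nested bounds}\label{sec:setting}

Let $\cI=\{1,\dots,m\}$ index the hypotheses $\cH_1,\dots,\cH_m$, and let $\cI_0$ index the true ones. A TDG procedure is a random integer-valued set function $d$ with $0\leq d(\cS)\leq|\cS|$ such that, under every distribution in the model,
\[
    \P\bigl(d(\cS)\leq|\cS\setminus\cI_0|\text{ for all }\cS\subseteq\cI\bigr)\geq1-\alpha .
\]
Our results take their simplest form in terms of the equivalent upper bounds on the number and the proportion of false discoveries,
\[
    V(\cS)=|\cS|-d(\cS)\quad\text{and}\quad v(\cS)=\frac{V(\cS)}{|\cS|\vee1}.
\]
In this notation, one round of the interpolation of \citet{Goeman2021} replaces $V$ by
\begin{equation}\label{interpolation}
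    \bar V(\cS)=\min_{\cU\subseteq\cI}\{V(\cU)+V(\cS\setminus\cU)\}.
\end{equation}
Repeating this step until nothing changes gives the coherent bound $\check V$. Call $\cN\subseteq\cI$ \emph{compatible} if $|\cN\cap\cR|\leq V(\cR)$ for all $\cR\subseteq\cI$. The procedure makes no error exactly when $\cI_0$ is compatible, and subsets of compatible sets are compatible. Maximization gives the perfectly coherent bound
\[
    \tilde V(\cS)=\max\{|\cN|:\cN\subseteq\cS\text{ is compatible}\}.
\]
Both bounds keep the $(1-\alpha)$ guarantee, and $\tilde V\leq\check V\leq V$ \citep{Tran2026}. We write $\tilde v$ and $\check v$ for the corresponding FDP bounds.

The \emph{support family} of $d$ consists of the sets $\cR$ with $d(\cR)>0$. We say that $d$ has \emph{width at most $K$} if its support family is the union of $K$ nested families $\cF_1,\dots,\cF_K$. Every procedure has finite width, which is at most the number of its support sets. The case we have in mind is that $K$ studies of the same hypotheses each supply a procedure $d_k$ with nested support at level $\alpha/K$. By Boole's inequality, $d=\max_kd_k$ is a TDG procedure at level $\alpha$, whatever the dependence between the studies, and it has width at most $K$.

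Such a procedure can be encoded by an array $z=(z_{ik})\in\Zp^{m\times K}$ of non-negative integers. Given an array, put
\[
    \cR_{kj}=\{i\in\cI:z_{ik}\leq j\}\quad\text{for $k=1,\dots,K$ and $j\in\Zp$.}
\]
We say that $z$ \emph{represents} $d$ if
\begin{enumerate}[(a)]
    \item $V(\cR_{kj})\leq j$ for all $k$ and $j$, and
    \item every support set $\cR$ is contained in $\cR_{k,V(\cR)}$ for some $k$.
\end{enumerate}
A procedure of width at most $K$ is represented by $z_{ik}=\min\{V(\cR):i\in\cR\in\cF_k\}$, with $z_{ik}=m$ if no set of $\cF_k$ contains $i$. Indeed, for $j<m$ the set $\cR_{kj}$ is then either empty or the largest $\cR\in\cF_k$ with $V(\cR)\leq j$. Conversely, every array represents the bounds
\begin{equation}\label{from_array}
    V(\cR)=\min\bigl(\{|\cR|\}\cup\{j:\cR=\cR_{kj}\text{ for some }k\}\bigr),
\end{equation}
which have width at most $K$.

\begin{lemma}\label{lem:formula}
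Suppose $z$ represents $d$. Then $\cN$ is compatible if and only if $|\cN\cap\cR_{kj}|\leq j$ for all $k$ and $j$. Moreover, for all $\cS\subseteq\cI$,
\begin{equation}\label{formula}
    \check V(\cS)=\min_{j_1,\dots,j_K\in\Zp}\Bigl\{\sum_{k=1}^Kj_k+\bigl|\{i\in\cS:z_{ik}>j_k\text{ for all }k\}\bigr|\Bigr\}.
\end{equation}
\end{lemma}

The right-hand side of \eqref{formula} is the interpolation bound of \citet{Durand2020}, whose coherence was shown by \citet{Perier2026}. A short proof of the lemma is included in Appendix~\ref{app:count}.

All arrays occur as the output of a standard method. If study $k$ has $p$-values $p_{1k},\dots,p_{mk}$, its Simes bounds at level $\alpha/K$ \citep{Simes1986,Blanchard2020} are
\begin{equation}\label{simes}
    V\Bigl(\Bigl\{i:p_{ik}\leq\frac{(j+1)\alpha}{Km}\Bigr\}\Bigr)\leq j\quad\text{for $j=0,\dots,m-1$.}
\end{equation}
Taking $p_{ik}=(z_{ik}+1)\alpha/(Km)$ when $z_{ik}<m$, and $p_{ik}=1$ otherwise, produces \eqref{from_array}. The extremal examples and the hardness result below therefore apply to pooled Simes bounds.

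\section{The cost of interpolation}\label{sec:cost}

The results of this section are deterministic and hold for each realization of the procedure. We begin with the number of false discoveries, for which the worst case can be found exactly.

\begin{theorem}\label{thm:count}
Let $K\geq2$. If $d$ has width at most $K$, then
\begin{equation}\label{count}
    \check V(\cS)\leq\Bigl\lceil\frac K2\,\tilde V(\cS)\Bigr\rceil\quad\text{for all $\cS\subseteq\cI$.}
\end{equation}
For every $n\geq1$ there are bounds of width at most $K$ with $\tilde V(\cI)=n$ and $\check V(\cI)=\lceil Kn/2\rceil$.
\end{theorem}

Inequality \eqref{count} is proved in Appendix~\ref{app:count}. The second statement follows from the next example.

\begin{example}\label{ex:simplex}
Let $c=\lceil Kn/2\rceil$. For every vector of $K$ positive integers with sum $K+c-1$, take $c$ hypotheses that have this vector as their row of $z$.

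In a compatible set, the $\ell$th smallest entry of each column is at least $\ell$. The entries of a compatible set of size $n+1$ would therefore add up to at least $(n+1)(K+Kn/2)$, which exceeds $(n+1)(K+c-1)$. Hence $\tilde V(\cI)\leq n$.

If $\sum_kj_k\leq c-1$, then some row satisfies $z_{ik}>j_k$ for all $k$, and this row occurs $c$ times. Hence $\check V(\cI)\geq c$ by \eqref{formula}. Together with \eqref{count}, this forces $\tilde V(\cI)=n$ and $\check V(\cI)=c$.
\end{example}

Both counterexamples of \citet{Tran2026} have $K=3$ and $n=1$, and attain \eqref{count}. For $K=2$ the theorem says that interpolation loses nothing. This case also follows from their total unimodularity criterion.

The factor $K/2$ is familiar from a theorem of \citet{Lovasz1975}, who showed that the cover number of a $K$-partite hypergraph is at most $K/2$ times its \emph{fractional} cover number; see also \citet{Aharoni1996}. Like those authors, we use uniformly distributed thresholds with a nearly constant sum. Theorem~\ref{thm:count}, however, compares two integer optima, and here nestedness is essential. To see this, take $n$ disjoint triples of hypotheses and put $V=1$ on each pair within a triple. The support family is a union of three forests, yet $\tilde V(\cI)=n$ and $\check V(\cI)=2n$.

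\subsection{How much can the FDP bound grow?}\label{sec:fdp}

Theorem~\ref{thm:count} may suggest that interpolation becomes useless as studies are added. This does not happen as long as the discovery set is much larger than the number of studies. Define
\begin{equation}\label{psi}
    \psi(v)=\inf_{\theta\geq0}\{\theta v+e^{-\theta}\}=
    \begin{cases}
        v+v\log(1/v)&\text{if }0\leq v\leq1\\
        1&\text{if }v>1
    \end{cases},
\end{equation}
with $\psi(0)=0$. The function $\psi$ is continuous, and strictly increasing on $[0,1]$. The two theorems of this subsection are proved in Appendix~\ref{app:fdp}.

\begin{theorem}\label{thm:curve}
If $d$ has width at most $K$, then for every non-empty $\cS\subseteq\cI$,
\begin{equation}\label{curve}
    \check v(\cS)\leq\psi\Bigl(\tilde v(\cS)+\sqrt{2K/|\cS|}\Bigr).
\end{equation}
For every $v\in(0,1)$ there is a sequence of bounds and sets with $K/|\cS|\to0$, $\tilde v(\cS)\to v$ and $\check v(\cS)\to\psi(v)$.
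\end{theorem}

For example, $\psi(0.05)\approx0.20$ and $\psi(0.10)\approx0.33$. The difference $\psi(v)-v$ is largest at $v=1/e$, where it equals $1/e$. No assumption is made on how the sets of different studies overlap.

For a given number of studies, the largest loss has an exact description. Recall that a $K$-dimensional \emph{copula} is a distribution function on $[0,1]^K$ with uniform margins. Every copula $C$ satisfies $C\geq W$, where
\[
    W(u)=\Bigl(1-\sum_{k=1}^K(1-u_k)\Bigr)_+
\]
is the lower Fr\'echet--Hoeffding bound. This bound is itself a copula for $K=2$, but not for $K\geq3$ \citep{Nelsen2006}. Its distance to the set of copulas is
\[
    \Delta_K=\inf_C\,\sup_{u\in[0,1]^K}\{C(u)-W(u)\}.
\]

\begin{theorem}\label{thm:copula}
Let $K\geq2$. If $d$ has width at most $K$, then for every non-empty $\cS\subseteq\cI$,
\begin{equation}\label{copula}
    \check v(\cS)-\tilde v(\cS)\leq\Delta_K+\sqrt{2K/|\cS|}.
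\end{equation}
For every $\varepsilon>0$ there are bounds of width at most $K$, with $m$ arbitrarily large, such that $\check v(\cI)-\tilde v(\cI)\geq\Delta_K-\varepsilon$. Furthermore, $\Delta_2=0$,
\[
    \frac16\leq\Delta_K\leq\Bigl(1-\frac1K\Bigr)^K\quad\text{for $K\geq3$,}
\]
and $\Delta_K\to1/e$ as $K\to\infty$.
\end{theorem}

Thus, with three studies, interpolation can already fail to certify a sixth of a large discovery set. The limit $1/e$ requires $K/|\cS|\to0$, and fails if $K/|\cS|$ is only a small constant. Indeed, a block of eight hypotheses with $V=1$ on all $28$ pairs has $\tilde V=1$ and $\check V=4$. Since $3/8>1/e$, appending any fixed positive proportion of such blocks to the extremal sequence of Theorem~\ref{thm:curve} at $v=1/e$ gives a limiting loss above $1/e$.

\subsection{A linear program nearly attains perfect coherence}\label{sec:lp}

Maximization is NP-hard for general families \citep{Blanchard2020}, so it is not obvious that the losses above can be avoided in practice. Let $z$ represent $d$, and allow the indicator vector of a compatible set to be fractional:
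\begin{equation}\label{lp}
    \hat V(\cS)=\max\Bigl\{\sum_{i\in\cS}x_i:\ x\in[0,1]^{\cS},\ \sum_{i\in\cS\cap\cR_{kj}}x_i\leq j\text{ for all $k$ and $j$}\Bigr\}.
\end{equation}
Only the constraints with $j<m$ matter, so this is a linear program of polynomial size.

\begin{theorem}\label{thm:lp}
\begin{enumerate}[(i)]
    \item For every non-empty $\cS\subseteq\cI$ we have $\tilde V(\cS)\leq\hat V(\cS)\leq\check V(\cS)$ and
    \[
        \hat V(\cS)-\tilde V(\cS)\leq\min\Bigl\{\sqrt{2K\hat V(\cS)},\ 2K^2\log_2(2|\cS|)\Bigr\}.
    \]
    \item Given an array with $K=3$ columns and an integer $n$, it is NP-complete to decide whether $\tilde V(\cI)\geq n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lp}. By part (i), $|\cS|-\lfloor\hat V(\cS)\rfloor$ is a TDG procedure that can be evaluated in polynomial time and is never worse than repeated interpolation. Its FDP bound differs from the perfectly coherent one by at most $\sqrt{2K/|\cS|}$.

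The passage from $\hat V$ to $\check V$ and $\tilde V$ uses classical devices. These are randomized rounding \citep{Raghavan1987}, the random covering argument that produces the expression $\theta v+e^{-\theta}$ \citep[e.g.,][]{Alon1990}, and the grouping technique of \citet{Karmarkar1982}.

\section{Perfect coherence in meta-analysis}\label{sec:meta}

Suppose now that feature $i$ has a row of $p$-values $p_i=(p_{i1},\dots,p_{iK})$, one from each study. The dependence between the studies is unknown, for instance because their samples overlap. The usual approach is to reduce each row to a single $p$-value by a \emph{merging function}. This is a measurable function $F$ such that $F(P_1,\dots,P_K)$ is a valid $p$-value whenever $P_1,\dots,P_K$ are, whatever their joint distribution. Examples are the Bonferroni rule $K\min_kP_k$ and twice the average \citep{Ruschendorf1982}. There are infinitely many admissible merging functions \citep{Vovk2022}, and normally one must be chosen before the data are seen. Maximization uses all of them at once.

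\begin{proposition}\label{prop:merge}
Let $d$ consist of the pooled Simes bounds \eqref{simes}. For every merging function $F$, every $t\geq0$ and every $\cS\subseteq\cI$,
\[
    \tilde V(\cS)\leq\frac{Km}{\alpha}\,t+\bigl|\{i\in\cS:F(p_i)>t\}\bigr|.
\]
\end{proposition}

The right-hand side is the Simes bound at level $\alpha/K$ for the merged $p$-values, and $F$ may be chosen after seeing the data. In contrast, \eqref{formula} shows that interpolation picks one threshold per study and asks whether at least one is passed, as a weighted Bonferroni rule does. This explains Example~\ref{ex:simplex}, in which the average of each row is known to be small but no single entry is. The results of this section are proved in Appendix~\ref{app:meta}.

\subsection{Maximization is asymptotically optimal}\label{sec:optimal}

We next compare maximization with arbitrary procedures. Let $\Omega$ be the model in which the rows $p_1,\dots,p_m\in[0,1]^K$ are independent and otherwise unrestricted. Let $\cH_i$ be the hypothesis that $\P(p_{ik}\leq t)\leq t$ for all $k$ and all $t\in[0,1]$. Under independence of the features, the Simes bounds are conservative for large sets, so we let the studies report
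\begin{equation}\label{envelope}
    z_{ik}=\Bigl\lfloor mp_{ik}+\sqrt{2mp_{ik}L}+L\Bigr\rfloor,\quad\text{where }L=\log(Km/\alpha).
\end{equation}

\begin{lemma}\label{lem:valid}
The bounds defined by \eqref{from_array} and \eqref{envelope} form a TDG procedure for $\Omega$.
\end{lemma}

We assess power in a two-group model, where the rows are drawn independently from
\[
    Q=\pi_0Q_0+(1-\pi_0)Q_1,\quad\pi_0\in(0,1].
\]
The alternative $Q_1$ is arbitrary. The null distribution $Q_0$ has uniform margins and is \emph{positively regression dependent} \citep{Benjamini2001}: for every increasing set $\cD\subseteq[0,1]^K$ and every $k$, the conditional probability of $\cD$ is a non-decreasing function of the $k$th coordinate. This covers independent studies, and one-sided tests with non-negatively correlated normal statistics. A selection rule is a Borel set $\cB\subseteq[0,1]^K$, and it selects
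\[
    \cS=\{i\in\cI:p_i\in\cB\}.
\]
The level $\alpha$ is fixed, while $K$, $\pi_0$, $Q_0$, $Q_1$ and $\cB$ may all depend on $m$.

\begin{theorem}\label{thm:optimal}
In this two-group model, suppose that $s=\E|\cS|$ satisfies $K\log m=o(s)$ and $Ks=o(m)$ as $m\to\infty$. Let $\tilde v$ be obtained by maximizing the bounds \eqref{envelope}. Then the FDP bound $v'$ of any sequence of TDG procedures for $\Omega$ satisfies
\[
    \limsup_{m\to\infty}\P\bigl(v'(\cS)\leq\pi_0\,\tilde v(\cS)-\varepsilon\bigr)\leq\alpha\quad\text{for every $\varepsilon>0$.}
\]
\end{theorem}

In the sparse case $\pi_0\to1$, no valid procedure can therefore improve on maximization by a fixed margin with limiting probability above $\alpha$. The allowance $\alpha$ is unavoidable, since a procedure may ignore the data and reject everything with probability $\alpha$. The competitor need not be symmetric, monotone or computable, and it may be tailored to $Q$ and $\cB$. The bounds \eqref{envelope} use neither. By Theorem~\ref{thm:lp}, the conclusion also holds for the linear program \eqref{lp}.

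The proof splits $Q$ into a part that could be null and a remainder. For a single study, this is the identifiability argument of \citet{Genovese2004}. Here the null part is built from the largest compatible subset of $\cS$.

\subsection{Interpolation can attain its worst case}\label{sec:typical}

Theorem~\ref{thm:optimal} has no analogue for interpolation. The following model describes many independent studies, each of which has little power.

\begin{proposition}\label{prop:typical}
Fix $v\in(0,1)$, and let $K=\lceil\log m\rceil$, $\pi_0=1-m^{-1/2}$, $q=K^{-1/2}$ and $\tau=vqm^{-1/2}$. Let $Q_0$ be uniform on $[0,1]^K$. Under $Q_1$, let the coordinates be independent, each uniform on $[0,\tau]$ with probability $q$ and uniform on $[0,1]$ otherwise. Let $\cS$ consist of the features with $p_{ik}\leq\tau$ in at least two studies. Then the conditions of Theorem~\ref{thm:optimal} hold, and for the bounds \eqref{envelope},
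\[
    \tilde v(\cS)\to v\quad\text{and}\quad\check v(\cS)\to v+v\log(1/v)\quad\text{in probability.}
\]
\end{proposition}

So the worst case of Theorem~\ref{thm:curve} needs no special pattern of overlap. It arises when each study detects a small random share of the signals.

\section{Discussion}\label{sec:discussion}

For a user who pools nested bounds, the results give simple advice. With two studies, interpolation is enough. With three or more, interpolation can discard a fixed fraction of the discovery set, and the linear program \eqref{lp} should be preferred. It needs no further assumptions or error budget, and it is close to perfectly coherent whenever the discovery set is large compared with the number of studies. The same applies when several test statistics, or several analysis pipelines, are applied to one dataset.

The optimality in Theorem~\ref{thm:optimal} has limits. It concerns procedures that must be valid under unknown dependence between studies; if the studies are known to be independent, more can be done. For dense signals it leaves room for adaptation to $\pi_0$. It also assumes that the studies address the same hypotheses, so it says nothing about replicability claims, for which the truth may differ between studies. On the deterministic side, we do not have a closed form for $\Delta_K$ when $K\geq3$.

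\appendix

\section{Results and proofs relating to Lemma~\ref{lem:formula} and Theorem~\ref{thm:count}}\label{app:count}

\subsection{Proof of Lemma~\ref{lem:formula}}

If $\cN$ is compatible, then $|\cN\cap\cR_{kj}|\leq j$ by (a). Conversely, these inequalities give $|\cN\cap\cR|\leq V(\cR)$ for support sets by (b), and all other sets have $V(\cR)=|\cR|$.

Write $G(\cS)$ for the right-hand side of \eqref{formula}. Since $\check V$ is unchanged by \eqref{interpolation}, it satisfies $\check V(\cS)\leq\check V(\cU)+\check V(\cS\setminus\cU)$ for all $\cS$ and $\cU$. Apply this successively with $\cU=\cR_{1j_1},\dots,\cR_{Kj_K}$. By (a), we get $\check V(\cS)\leq\sum_kj_k+|\cS\setminus\bigcup_k\cR_{kj_k}|$. Hence $\check V\leq G$.

For the reverse inequality, note first that $G\leq V$. For a support set $\cR$, this follows by taking $j_k=V(\cR)$ for the index $k$ in (b) and zero for the other indices. For any other set, take all $j_k=0$. Next, $G(\cS)\leq G(\cU)+G(\cS\setminus\cU)$, as is seen by using the coordinatewise maximum of the minimizing vectors for $\cU$ and $\cS\setminus\cU$. So a set function that is at least $G$ remains at least $G$ after a round of \eqref{interpolation}. By induction, $\check V\geq G$. \qed

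\subsection{A technical result for proving Theorem~\ref{thm:count}}

The following arrays are well known, under the name Kotzig arrays when the row sums are constant. They are the discrete form of a construction of \citet{Gaffke1981}.

\begin{lemma}\label{lem:array}
Let $K\geq2$ and $n\geq0$. There is an array $(a_{rk})$, with $r=0,\dots,n$ and $k=1,\dots,K$, whose columns are permutations of $\{0,\dots,n\}$, whose row sums are at most $\lceil Kn/2\rceil$, and whose last column is $a_{rK}=n-r$.
\end{lemma}

\begin{proof}
The last property can be arranged by reordering the rows. The two columns $r$ and $n-r$ have row sums $n$, so it suffices to treat $K=3$. Let $h=\lceil n/2\rceil$, and take $r$ and $(r+h)\bmod(n+1)$ as the first two columns. If $n$ is even, their row sums in increasing order are $h,h+1,\dots,h+n$. If $n$ is odd, they are $h,h,h+2,h+2,\dots,h+n-1,h+n-1$. In both cases the sum in position $\ell=0,\dots,n$ is at most $h+\ell$. Giving that row the third entry $n-\ell$ makes its total at most $n+h=\lceil3n/2\rceil$.
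\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

By Example~\ref{ex:simplex}, only \eqref{count} remains to be proved. Let $z$ represent $d$, let $n=\tilde V(\cS)$, and let $(a_{rk})$ be as in Lemma~\ref{lem:array}. Form a directed graph with three layers. The first and third layers are copies of $\{0,\dots,n\}$, and the middle layer is $\cS$. The arcs are
\[
    r\to i\quad\text{if $z_{ik}>a_{rk}$ for all $k<K$,}\qquad\text{and}\qquad i\to t\quad\text{if $z_{iK}>t$.}
\]

Suppose there were $n+1$ vertex-disjoint paths from the first layer to the third, and let $\cN$ be the set of their middle vertices. For each $k$, the paths assign distinct non-negative integers to the members of $\cN$, and the integer assigned to $i$ is smaller than $z_{ik}$. Hence at most $j$ members of $\cN$ have $z_{ik}\leq j$. So $\cN$ would be a compatible subset of $\cS$ of size $n+1$, which is impossible.

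Menger's theorem states that the maximum number of vertex-disjoint paths between two sets of vertices equals the minimum number of vertices that meet all such paths \citep[Chapter 9]{Schrijver2003}. Hence there is a set $X$ of vertices that meets every path from the first layer to the third and has $n_1$, $n_2$ and $n_3$ vertices in the three layers, where $n_1+n_2+n_3\leq n$. Let $r$ and $t$ be the smallest vertices of the first and third layers that are not in $X$. They exist, and $r\leq n_1$ and $t\leq n_3$.

Use $j_k=a_{rk}$ for $k<K$ and $j_K=t$ in \eqref{formula}. Every $i\in\cS$ with $z_{ik}>j_k$ for all $k$ lies on the path $r\to i\to t$, and so belongs to $X$. Therefore
\[
    \check V(\cS)\leq\sum_{k<K}a_{rk}+t+n_2\leq\Bigl\lceil\frac{Kn}2\Bigr\rceil-(n-r)+t+n_2\leq\Bigl\lceil\frac{Kn}2\Bigr\rceil.
\]
This proves \eqref{count}. \qed

\section{Results and proofs relating to Theorems~\ref{thm:curve} and \ref{thm:copula}}\label{app:fdp}

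\subsection{Technical results for proving Theorems~\ref{thm:curve} and \ref{thm:copula}}

Throughout this subsection, $z$ represents $d$, the set $\cS$ is fixed, and $\hat V$ is defined by \eqref{lp}.

\begin{lemma}\label{lem:repair}
For $\cN\subseteq\cS$, let $D_k=\max_j(|\cN\cap\cR_{kj}|-j)_+$. Then $\tilde V(\cS)\geq|\cN|-\sum_kD_k$.
\end{lemma}

\begin{proof}
For each $k$, mark the $D_k$ members of $\cN$ with the smallest values of $z_{ik}$, and then delete all marked members. At most $(|\cN\cap\cR_{kj}|-D_k)_+\leq j$ members of $\cR_{kj}$ remain, so the remaining set is compatible.
\end{proof}

\begin{lemma}\label{lem:primal}
It holds that $\tilde V(\cS)\geq\hat V(\cS)-\sqrt{2K\hat V(\cS)}$.
\end{lemma}

\begin{proof}
We may assume $\hat V(\cS)>0$. Let $x$ solve \eqref{lp}, fix $\lambda>0$, and put $\gamma=\lambda/(e^\lambda-1)$, so that $1-\lambda/2\leq\gamma\leq1$. Let $\xi_i$, for $i\in\cS$, be independent Bernoulli variables with means $\gamma x_i$, and let $\cN=\{i:\xi_i=1\}$. Then
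\[
    \E e^{\lambda\xi_i}=1+\lambda x_i\leq e^{\lambda x_i}.
\]
Fix $k$ and order $\cS$ by increasing $z_{ik}$. The partial products of $e^{\lambda(\xi_i-x_i)}$ form a non-negative supermartingale that starts at $1$. Each set $\cS\cap\cR_{kj}$ is an initial segment of this order, on which the $x_i$ add up to at most $j$. So if $D_k\geq\ell\geq1$, the supermartingale reaches $e^{\lambda\ell}$. By the maximal inequality, $\P(D_k\geq\ell)\leq e^{-\lambda\ell}$, and hence $\E D_k\leq1/(e^\lambda-1)\leq1/\lambda$. Taking expectations in Lemma~\ref{lem:repair} gives
\[
    \tilde V(\cS)\geq(1-\lambda/2)\hat V(\cS)-K/\lambda.
\]
Now choose $\lambda=\sqrt{2K/\hat V(\cS)}$.
\end{proof}

\begin{lemma}\label{lem:dual}
There are numbers $c\geq0$ and $r_{ik}\in[0,1]$ such that, with $r_i=\sum_kr_{ik}$,
\begin{equation}\label{dual}
    c+\sum_{i\in\cS}(1-r_i)_+\leq\hat V(\cS),
\end{equation}
and such that for every copula $C$ and every $\theta\geq0$,
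\begin{equation}\label{rounded}
    \check V(\cS)\leq\theta c+\sum_{i\in\cS}C\bigl((1-\theta r_{i1})_+,\dots,(1-\theta r_{iK})_+\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By linear programming duality, there are $y_{kj}\geq0$, vanishing for $j\geq m$, with
\[
    \hat V(\cS)=\sum_{k,j}jy_{kj}+\sum_{i\in\cS}\Bigl(1-\sum_k\sum_{j\geq z_{ik}}y_{kj}\Bigr)_+.
\]
Define the non-increasing functions $f_k(\ell)=\min\{1,\sum_{j\geq\ell}y_{kj}\}$, and put $r_{ik}=f_k(z_{ik})$ and $c=\sum_k\sum_{\ell\geq1}f_k(\ell)$. Then $c\leq\sum_{k,j}jy_{kj}$, and the truncation at $1$ does not change the positive parts. This gives \eqref{dual}.

Let $(U_1,\dots,U_K)$ have distribution function $C$, and let $j_k$ be the number of $\ell\geq1$ with $U_k>1-\theta f_k(\ell)$. Then $\E\sum_kj_k\leq\theta c$. As $f_k$ is non-increasing, $z_{ik}>j_k$ implies $U_k\leq1-\theta r_{ik}$. Inserting $(j_1,\dots,j_K)$ into \eqref{formula} and taking expectations gives \eqref{rounded}.
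\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

Apply Lemma~\ref{lem:dual} with the independence copula $C(u)=\prod_ku_k$. The function $r\mapsto e^{-\theta r}$ is non-increasing and $\theta$-Lipschitz on $[0,\infty)$, so
\[
    \prod_k(1-\theta r_{ik})_+\leq e^{-\theta r_i}\leq e^{-\theta}+\theta(1-r_i)_+.
\]
By \eqref{dual} and \eqref{rounded}, $\check V(\cS)\leq\theta\hat V(\cS)+|\cS|e^{-\theta}$ for all $\theta\geq0$. By \eqref{psi}, this means that $\check v(\cS)\leq\psi(\hat V(\cS)/|\cS|)$. Since $\hat V(\cS)\leq|\cS|$, Lemma~\ref{lem:primal} gives
\begin{equation}\label{hat_tilde}
    \hat V(\cS)/|\cS|\leq\tilde v(\cS)+\sqrt{2K/|\cS|},
\end{equation}
and \eqref{curve} follows. The second statement follows by choosing suitable realizations in Proposition~\ref{prop:typical}, whose proof uses only \eqref{curve} from this theorem. \qed

\subsection{Proof of Theorem~\ref{thm:copula}}

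\emph{Upper bound.} Apply Lemma~\ref{lem:dual} with $\theta=1$. Since $W(1-r_{i1},\dots,1-r_{iK})=(1-r_i)_+$, we obtain
\[
    \check V(\cS)\leq\hat V(\cS)+|\cS|\sup_u\{C(u)-W(u)\}
\]
for every copula $C$. Together with \eqref{hat_tilde}, this proves \eqref{copula}.

\emph{Lower bound.} Fix an integer $n\geq K/\varepsilon$. Let $\Pi$ be the polytope of distributions of a random vector $T\in\{1,\dots,n\}^K$ with uniform margins. Given such a $T$, subtract independent uniform variables on $(0,1)$ from its coordinates and divide by $n$. This yields a copula $C$ with $C(u/n)=\P(T\leq u)$ for all $u\in\{0,\dots,n\}^K$. Rounding a point of $[0,1]^K$ up to the grid does not decrease $C$, and increases $W$ by at most $K/n$. Hence
\[
    \max_{u\in\{0,\dots,n\}^K}\{\P(T\leq u)-W(u/n)\}\geq\Delta_K-\varepsilon
\]
for every distribution in $\Pi$. By the minimax theorem there is a probability distribution $\mu$ on $\{0,\dots,n\}^K$ such that
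\begin{equation}\label{minimax}
    h^\star-w\geq\Delta_K-\varepsilon,
\end{equation}
where
\[
    h(t)=\mu\{u:u\geq t\},\quad h^\star=\min_{\Pi}\E h(T)\quad\text{and}\quad w=\sum_u\mu(u)W(u/n).
\]
By duality for the linear program that defines $h^\star$, there are functions $\phi_k$ on $\{1,\dots,n\}$, with averages $\bar\phi_k$, such that
\begin{equation}\label{kantorovich}
    h(t)+\sum_k\phi_k(t_k)\geq h^\star+\sum_k\bar\phi_k\quad\text{for all $t\in\{1,\dots,n\}^K$.}
\end{equation}
Both $\mu$ and the $\phi_k$ solve linear programs with rational data, so they can be taken rational. Since $h$ is non-increasing, \eqref{kantorovich} remains true when each $\phi_k(\ell)$ is replaced by $\min_{\ell'\geq\ell}\phi_k(\ell')$. It also remains true when a constant is added to $\phi_k$. We may therefore assume that each $\phi_k$ is non-decreasing with $\phi_k(1)=0$.

Let $m$ be any positive integer for which all $m\mu(u)$ and $m\phi_k(\ell)$ are integers. Take $m\mu(u)$ hypotheses of each type $u$, and write $u_i$ for the type of hypothesis $i$. Put $z_{ik}=m\phi_k(u_{ik}+1)$ if $u_{ik}<n$, and $z_{ik}=m+1$ if $u_{ik}=n$.

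A minimizer in \eqref{formula} has all $j_k\leq m$. Let $t_k$ be the largest $\ell$ with $m\phi_k(\ell)\leq j_k$. Then $u_{ik}\geq t_k$ implies $z_{ik}>j_k$, so by \eqref{kantorovich},
\[
    \check v(\cI)\geq\sum_k\phi_k(t_k)+h(t)\geq h^\star+\sum_k\bar\phi_k.
\]
On the other hand, a compatible set $\cN$ has at most $m\phi_k(\ell)$ members with $u_{ik}<\ell$. Averaging over $\ell=1,\dots,n$ gives $\sum_{i\in\cN}(1-u_{ik}/n)\leq m\bar\phi_k$. Summing the inequality $1\leq\sum_k(1-u_{ik}/n)+W(u_i/n)$ over $i\in\cN$ now yields
\[
    \tilde v(\cI)\leq\sum_k\bar\phi_k+w.
\]
By \eqref{minimax}, $\check v(\cI)-\tilde v(\cI)\geq\Delta_K-\varepsilon$.

\emph{Values of $\Delta_K$.} For $K=2$, $W$ is a copula, so $\Delta_2=0$. Among three events of probability $1/2$, the pairwise intersections have total probability at least $1/2$. So for $K\geq3$, every copula is at least $1/6$ at some point with two coordinates equal to $1/2$ and the others equal to $1$. As $W$ vanishes there, $\Delta_K\geq1/6$. With $r=\sum_k(1-u_k)$, the independence copula satisfies
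\[
    \prod_ku_k\leq(1-r/K)^K\leq(1-1/K)^K+(1-r)_+,
\]
because $r\mapsto(1-r/K)^K$ is non-increasing and $1$-Lipschitz on $[0,K]$. Hence $\Delta_K\leq(1-1/K)^K<1/e$. Setting one argument equal to $1$ shows that $\Delta_K$ is non-decreasing in $K$. Finally, \eqref{copula} applied to the sequence of Theorem~\ref{thm:curve} with $v=1/e$ gives $\sup_K\Delta_K\geq1/e$. \qed

\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}

\subsection{Proof of part (i)}

The indicator vector of a compatible subset of $\cS$ is feasible in \eqref{lp}, so $\tilde V\leq\hat V$. For a feasible $x$ and any $j_1,\dots,j_K$, we have $\sum_ix_i\leq\sum_kj_k+|\cS\setminus\bigcup_k\cR_{kj_k}|$, so $\hat V\leq\check V$ by Lemma~\ref{lem:formula}. The square-root bound is Lemma~\ref{lem:primal}.

For the logarithmic bound, start from a solution $x$ of \eqref{lp} and repeat the following step. Suppose that $f\geq1$ coordinates of $x$ lie strictly between $0$ and $1$. For each $k$, order these coordinates by increasing $z_{ik}$ and cut them into $\lfloor f/(2K)\rfloor$ consecutive blocks of size $2K$, followed by a remainder. Keep the other coordinates and all block sums fixed, and maximize $\sum_ix_i$ over $[0,1]^f$. There are at most $f/2$ equations, so an optimal vertex has at most $f/2$ fractional coordinates. Replace $x$ by this vertex.

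This step does not decrease $\sum_ix_i$. The fractional coordinates in $\cR_{kj}$ consist of complete blocks and fewer than $2K$ further coordinates, so the sum of $x$ over $\cS\cap\cR_{kj}$ grows by less than $2K$. After at most $\log_2(2|\cS|)$ steps, $x$ is the indicator of a set $\cN$ with $|\cN|\geq\hat V(\cS)$ and $D_k\leq2K\log_2(2|\cS|)$ for all $k$. Lemma~\ref{lem:repair} completes the proof. \qed

\subsection{Proof of part (ii)}

A compatible set of size $n$ is a certificate, so the problem is in NP. We reduce from numerical three-dimensional matching, which is NP-complete \citep[problem SP16]{Garey1979}. An instance consists of three lists $(a_{1k},\dots,a_{nk})$, $k=1,2,3$, of positive integers with grand total $nB$. The question is whether the entries can be split into $n$ triples, each with one entry from every list and with sum $B$.

Take one hypothesis for every $i=(i_1,i_2,i_3)\in\{1,\dots,n\}^3$ with $\sum_ka_{i_kk}=B$, and call $a_{i_kk}$ its $k$th value. Let $z_{ik}$ be the number of entries of list $k$ that are at most $a_{i_kk}$. A solution of the instance uses every entry once, so its triples form a compatible set of size $n$.

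Conversely, let $\cN$ be compatible with $|\cN|=n$. For every $a$, the number of members of $\cN$ with $k$th value at most $a$ does not exceed the number of entries of list $k$ that are at most $a$. Hence the sorted $k$th values of $\cN$ are termwise at least the sorted entries of list $k$. Summed over $k$, both sides have total $nB$, so equality holds throughout. The $k$th values of $\cN$ are thus a rearrangement of list $k$ for each $k$, and the instance has a solution. \qed

\section{Proofs of the results in Section~\ref{sec:meta}}\label{app:meta}

We use the inequalities of Bernstein, Hoeffding and Efron--Stein in their standard forms \citep[Chapters 2 and 3]{Boucheron2013}.

\subsection{Proof of Proposition~\ref{prop:merge}}

Let $M=Km/\alpha$, and let $\cN$ be compatible. For $u\in[0,1]$, at most $Mu$ members of $\cN$ have $p_{ik}\leq u$. This is trivial if $Mu\geq m$, and follows from \eqref{simes} with $j=\lfloor Mu\rfloor$ otherwise. Consider the probability distribution that puts mass $1/M$ on $p_i$ for each $i\in\cN$, and the remaining mass on $(1,\dots,1)$. Its coordinates are valid $p$-values, so it gives probability at most $t$ to $\{F\leq t\}$. Thus at most $Mt$ members of $\cN$ have $F(p_i)\leq t$, which implies the claim. \qed

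\subsection{Proof of Lemma~\ref{lem:valid}}

Let $\beta(x)=x+\sqrt{2xL}+L$. If $\cI_0$ is not compatible, then for some $k$ and some $j\in\{0,\dots,m-1\}$, at least $j+1$ true hypotheses have $\beta(mp_{ik})<j+1$. This is impossible if $j+1\leq L$. Otherwise, let $x>0$ solve $\beta(x)=j+1$. The number of $i\in\cI_0$ with $mp_{ik}<x$ is a sum of independent Bernoulli variables and has mean at most $x$. By Bernstein's inequality, with $y=\sqrt{2xL}+L$, it reaches $x+y=j+1$ with probability at most
\[
    \exp\Bigl(-\frac{y^2}{2x+2y/3}\Bigr)\leq e^{-L}=\frac{\alpha}{Km}.
\]
A union bound over $k$ and $j$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

Write $V'$ for the competitor's bound on the number of false discoveries, $u=(u_1,\dots,u_K)$ for a point of $[0,1]^K$, and $\|\cdot\|$ for the total mass of a measure. Put
\[
    \delta=Q(\cB)=s/m,\quad\eta=\sqrt{KL/s}\quad\text{and}\quad b=\lceil L+L/(2\eta)\rceil.
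\]
The assumptions imply $s\to\infty$, $L=O(\log m)$, $K\delta\to0$, $\eta\to0$ and $Kb=o(s)$. We take $m$ so large that $K\delta<1$.

\emph{Step 1: a measure built from the compatible set.} Let $\cN$ be a largest compatible subset of $\cS$, with ties broken by a fixed rule. Since $\sqrt{2xL}\leq\eta x+L/(2\eta)$, we have $z_{ik}\leq(1+\eta)mp_{ik}+b$. Hence at most $(1+\eta)mt+b$ members of $\cN$ have $p_{ik}\leq t$. For each $k$, delete the $b$ members of $\cN$ with the smallest $p_{ik}$, or all members if there are fewer. The remaining set $\cN'$ satisfies
\[
    |\cN'|\geq\tilde V(\cS)-Kb\quad\text{and}\quad|\{i\in\cN':p_{ik}\leq t\}|\leq(1+\eta)mt
\]
for all $k$ and $t$. Define the non-random measure
\[
    \nu(\,\cdot\,)=\frac{\E|\{i\in\cN':p_i\in\,\cdot\,\}|}{(1+\eta)m}.
\]
It is concentrated on $\cB$. Using $\E\tilde V(\cS)\leq s$, we obtain
\begin{equation}\label{nu}
    \nu\leq Q,\quad\|\nu\|\leq\delta,\quad\nu(u_k\leq t)\leq t\quad\text{and}\quad m\|\nu\|\geq\E\tilde V(\cS)-o(s).
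\end{equation}

\emph{Step 2: completing it to a null distribution.} Let $\cD=(\delta,1]^K$ and
\[
    A=\pi_0Q_0(\cD)\geq\pi_0(1-K\delta)>0.
\]
The measures $A\nu$ and $\pi_0Q_0(\,\cdot\cap\cD)$ are both at most $Q$. Let $g\leq1$ be the pointwise maximum of their densities with respect to $Q$, and let $\nu^\dagger$ be the measure with density $g$. Then $A\leq\|\nu^\dagger\|\leq A(1+\delta)$. We claim that
\begin{equation}\label{superuniform}
    \nu^\dagger(u_k\leq t)\leq t\|\nu^\dagger\|\quad\text{for all $k$ and all $t\in[0,1]$.}
\end{equation}
For $t\leq\delta$, the set $\{u_k\leq t\}$ is disjoint from $\cD$, so its $\nu^\dagger$-measure is $A\nu(u_k\leq t)\leq At$, which gives \eqref{superuniform}. Now let $t>\delta$. Under $Q_0$, the conditional probability of the increasing set $\cD$ given $u_k$ is non-decreasing, and it vanishes on $[0,\delta]$. Its average over $(t,1]$ is therefore at least its average over $(\delta,1]$, which is $Q_0(\cD)/(1-\delta)$. Hence
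\[
    \nu^\dagger(u_k>t)\geq\frac{1-t}{1-\delta}\,A\geq(1-t)A(1+\delta)\geq(1-t)\|\nu^\dagger\|,
\]
which again gives \eqref{superuniform}.

\emph{Step 3: applying the competitor's guarantee.} Given the data, mark each $i$ independently with probability $g(p_i)$. Conditionally on the marks, the rows are independent, and the marked rows have distribution $\nu^\dagger/\|\nu^\dagger\|$. This conditional distribution belongs to $\Omega$, and by \eqref{superuniform} every marked hypothesis is true under it. Let $Y$ be the number of marked members of $\cS$. Applying the guarantee of $V'$ conditionally on the marks, and then averaging over the marks, gives
\begin{equation}\label{guarantee}
    \P\bigl(V'(\cS)\geq Y\bigr)\geq1-\alpha.
\end{equation}

\emph{Step 4: concentration.} The variable $Y$ is binomial with variance at most $s$. By \eqref{nu} and the lower bound on $A$,
\[
    \E Y=m\nu^\dagger(\cB)\geq Am\|\nu\|\geq\pi_0\,\E\tilde V(\cS)-o(s).
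\]
Replacing one row by an independent copy changes $\tilde V(\cS)$ by at most one, and does not change it unless the old or the new row lies in $\cB$. The Efron--Stein inequality thus bounds the variance of $\tilde V(\cS)$ by $\frac12m\cdot2\delta=s$. The variance of $|\cS|$ is also at most $s$. By Chebyshev's inequality,
\[
    Y\geq\pi_0\tilde V(\cS)-o_\P(s)\quad\text{and}\quad|\cS|=s+o_\P(s).
\]
Combining these relations with \eqref{guarantee} proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}

Let $\cT$ index the rows that are drawn from $Q_1$. We have $Q_0(\cB)\leq(K\tau)^2=o(m^{-1/2})$, and $Q_1(\cB)\to1$ because $Kq\to\infty$. Hence $s\sim\sqrt m$, so the conditions of Theorem~\ref{thm:optimal} hold. Moreover, $|\cS|$ and $|\cT|$ are both $\sqrt m+o_\P(\sqrt m)$, and the two sets differ in $o_\P(\sqrt m)$ elements.

\emph{Upper bound for maximization.} Since $m\tau=vq\sqrt m$ is much larger than $L$, a compatible set has at most $(1+o(1))vq\sqrt m$ members with $p_{ik}\leq\tau$, for each $k$. Fix $\eta\in(0,1)$. By the law of large numbers, all but $o_\P(\sqrt m)$ members of $\cS$ have $p_{ik}\leq\tau$ in at least $(1-\eta)Kq$ studies. Counting the pairs $(i,k)$ with $p_{ik}\leq\tau$ in a compatible subset of $\cS$ gives
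\[
    \tilde V(\cS)\leq\frac{(1+o(1))Kvq\sqrt m}{(1-\eta)Kq}+o_\P(\sqrt m).
\]
As $\eta$ is arbitrary, $\tilde v(\cS)\leq v+o_\P(1)$.

\emph{Lower bound for interpolation.} In \eqref{formula}, a vector with $\sum_kj_k>\sqrt m$ gives a value above $\psi(v)\sqrt m$. Consider a vector with $\sum_kj_k=\theta v\sqrt m$, where $0\leq\theta\leq1/v$. The probability under $Q_1$ that the $k$th coordinate is at most $j_k/m$ is
\[
    g_k\leq\min\Bigl\{q,\frac{j_k}{v\sqrt m}\Bigr\}+\frac{j_k}m.
\]
So $\max_kg_k\leq q+m^{-1/2}\to0$ and $\sum_kg_k\leq\theta+m^{-1/2}$. It follows that $\prod_k(1-g_k)\geq e^{-\theta}-o(1)$, uniformly over these vectors. Once $L\geq1$ we have $z_{ik}\geq mp_{ik}$. Given $\cT$, each member of $\cT$ therefore satisfies $z_{ik}>j_k$ for all $k$ with probability at least $e^{-\theta}-o(1)$, independently of the other members.

There are at most $(\sqrt m+1)^K=e^{O(\log^2m)}$ such vectors. Hoeffding's inequality and a union bound show that, for all of them simultaneously, the expression in \eqref{formula} is at least $(\theta v+e^{-\theta}-o_\P(1))\sqrt m$. By \eqref{psi}, $\check v(\cS)\geq\psi(v)-o_\P(1)$.

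\emph{Conclusion.} Since $K/|\cS|\to0$ in probability, \eqref{curve} and the two bounds above give
\[
    \psi(v)-o_\P(1)\leq\check v(\cS)\leq\psi\bigl(\tilde v(\cS)+o_\P(1)\bigr)\leq\psi(v)+o_\P(1).
\]
Hence $\check v(\cS)\to\psi(v)$. Because $\psi$ is continuous and strictly increasing on $[0,1]$, also $\tilde v(\cS)\to v$. \qed

\end{document}
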